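# Nonlinear ICA in Networks of Arbitrary Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning with an auxiliary variable is known to recover nonlinearly mixed sources when the network mirrors the generative model, with an invertible encoder, one feature per source, and an additive head. We prove that this match is unnecessary. Let any smooth encoder with $m$ outputs be followed by heads of any finite width and depth, with trainable smooth activations. If the auxiliary variable takes at least $m+2$ values then, for generic source densities, every optimal network contains for each source a hidden unit that depends on that source alone. This holds locally for smooth networks and globally for analytic ones, and it is false with $m+1$ values. The proof shows that any source a network can hide obeys an algebraic differential equation that is independent of the weights and activations. It also gives a polynomial error bound for nearly optimal networks. For exponential-family sources we obtain explicit conditions on the order of the family, which are sharp for additive heads.

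## 1 INTRODUCTION

Nonlinear independent component analysis (ICA) asks whether latent sources $\mathbf s=(s_1,\dots,s_n)$ can be recovered from a mixture $\mathbf x=\mathbf f(\mathbf s)$. Independence alone does not suffice (Hyvärinen and Pajunen, 1999). Hyvärinen, Sasaki and Turner (2019) showed that recovery is possible when an observed variable $\mathbf u$ modulates the sources. Their method, generalized contrastive learning (GCL), separates true pairs $(\mathbf x,\mathbf u)$ from shuffled ones with the regression function

$$r(\mathbf x,\mathbf u)=\sum_{j=1}^{n}\psi_j(h_j(\mathbf x),\mathbf u).\tag{1}$$

One aim of that work was to explain why self-supervised networks, such as that of Arandjelović and Zisserman (2017), learn meaningful features. Its theorem, however, builds the answer into the architecture. The number of features equals the number of sources, the map $\mathbf h$ is invertible, and the head is additive. The networks to be explained have none of these properties. Once a network has spare units and further layers, it might carry out its whole computation on mixtures, with no unit devoted to any one source.

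We show that generically it cannot, provided its encoder has at least two fewer outputs than $\mathbf u$ has values. Every optimal network must then isolate each source in some hidden unit. This requires no sparsity penalty, no invertibility and no knowledge of $n$. The condition for recovering a source concerns only the densities of that source.

## 2 BACKGROUND

The proof of Hyvärinen et al. (2019) changes variables by $\mathbf h$ and differentiates (1) in two different features. It therefore needs both additivity and invertibility. The authors expressed the hope that the second could be dropped in practice.

Later theories mostly compare two models of the same form (Khemakhem et al., 2020a; Sasaki and Takenouchi, 2022; Yi et al., 2026), as does the finite-sample analysis of Lyu and Fu (2022). Sorrenson et al. (2020) allow an unknown number of informative sources within an invertible network. For inner-product heads, features are identified up to a linear map (Hyvärinen and Morioka, 2016; Roeder et al., 2021). Khemakhem et al. (2020b) extend this to more features than observed dimensions, but their component-wise theorem requires a surjective feature map.

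In general networks, a single unit can mix many features (Elhage et al., 2022). Specialized units have been obtained with winner-take-all bottlenecks matched to categorical factors (Gutheil et al., 2026), and studied on clustered data (Abedsoltan et al., 2026). We know of no earlier guarantee that covers all finite architectures.

Our tools have classical origins.

- Algebraic differential equations obstruct representations by superposition in work on Hilbert's thirteenth problem (Ostrowski, 1920). That argument counts free coefficients. It does not apply here, because the network has more free functions than its target.
- Linearizing an identity by field derivations is standard in transcendence theory (Ax, 1971).
- Our elimination lemma extends Abel's method for functional equations (see Pirio, 2006), using standard filtrations of modules of differential operators (Coutinho, 1995).
- For additive heads we adapt the rank bounds and algebraic examples of web geometry (Bol, 1932; Chern and Griffiths, 1978). Gyotoku (2026) applied Bol's bound to independence-preserving maps of the plane.

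## 3 CONTRASTIVE LEARNING WITH GENERAL NETWORKS

### 3.1 Definition of generative model

Let $\mathbf s$ range over a product $\mathcal S$ of $n\ge2$ open intervals, and let $\mathbf f$ be a diffeomorphism onto its image. Following Hyvärinen et al. (2019), assume

$$\mathbf x=\mathbf f(\mathbf s),\qquad \log p(\mathbf s\mid\mathbf u)=\sum_{i=1}^n q_i(s_i,\mathbf u),\tag{2}$$

with each $q_i(\cdot,\mathbf u)$ smooth. Throughout, smooth means $C^\infty$. For a reference value $\mathbf u_0$, put

$$t_{i,\mathbf u}(s_i)=q_i(s_i,\mathbf u)-q_i(s_i,\mathbf u_0).$$

### 3.2 Learning algorithm

We keep the logistic loss of GCL and replace (1) by

$$r(\mathbf x,\mathbf u)=\rho_{\mathbf u}(\mathbf h(\mathbf x))+a(\mathbf x).$$

The *encoder* $\mathbf h=(h_1,\dots,h_m)$ is any smooth map, and the offset $a$ is unrestricted.

Each *head* $\rho_{\mathbf u}$ is a finite feedforward network. A *unit* computes $\sigma(z)$, where the activation $\sigma$ is any smooth real-valued function. Each entry of its input $z$ is an affine function of $\mathbf h$ and the outputs of earlier units. The unit is *scalar* if $z$ has one entry, as in a multilayer perceptron. The output of the head is affine in $\mathbf h$ and the unit outputs.

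Weights and activations may depend on $\mathbf u$ in any way, and heads may share units. Given values $\mathbf u_0,\dots,\mathbf u_k$, we regard their heads as one network. Its *size* is the largest of $n$, $m$, the number of units, and the number of inputs to a unit. The encoder and the activations may themselves be implemented by arbitrarily large networks, which do not count towards the size.

The population logistic risk is minimized by $r^*=\log p(\mathbf x\mid\mathbf u)-\log p(\mathbf x)$. We call a network *optimal* if $r=r^*$. Subtracting the equation for $\mathbf u_0$ then gives

$$\rho_{\mathbf u}(\mathbf h(\mathbf f(\mathbf s)))-\rho_{\mathbf u_0}(\mathbf h(\mathbf f(\mathbf s)))=\sum_{i=1}^n t_{i,\mathbf u}(s_i).\tag{3}$$

If $\mathbf u$ is continuous, we assume both sides are continuous in $\mathbf u$, so that (3) holds throughout its support. Optimal networks with scalar units exist whenever $m\ge n$, since $\mathbf h$ can contain $\mathbf f^{-1}$.

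## 4 THEORETICAL ANALYSIS

### 4.1 Definition of recovery

We view all quantities in the network as functions of $\mathbf s$.

**Definition 1.** A unit *sees* $s_i$ at a point if, near that point, $s_i$ is a smooth function of the input of the unit. A scalar unit that sees $s_i$ is said to *recover* it.

A recovering unit has input $z=\phi(s_i)$ with $\phi'\ne0$ near the point. It gives the source up to a scalar transformation and is unaffected by the other sources.

### 4.2 Theory for general case

The main result is proved in Supplementary Material A.

**Theorem 1.** *For all $k$ and $S$, there are an integer $L$ and a nonzero polynomial $P$, in the derivatives of orders $1,\dots,L$ of $k$ functions, with the following property. Fix a source $s_i$ and assume:*

1. *The data follow (2).*
2. *The network for $\mathbf u_0,\dots,\mathbf u_k$ has size at most $S$, and $k>m$.*
3. **[Assumption of Complexity]** *The functions $\mathbf t=(t_{i,\mathbf u_1},\dots,t_{i,\mathbf u_k})$ do not satisfy $P[\mathbf t]=0$ identically on any interval.*
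4. *The network is optimal.*

*Then, at every point of a dense open subset of $\mathcal S$, at least $k-m$ units see $s_i$.*

*If the units are scalar, and $\mathbf h\circ\mathbf f$ and the activations are real analytic, then there are $k-m$ fixed units whose inputs are nonconstant functions of $s_i$ alone on all of $\mathcal S$.*

The polynomial $P$ does not depend on the mixing, the other sources, the encoder, the weights or the activations.

The idea of the proof is as follows. The densities of $s_i$ can be perturbed by $k$ arbitrary functions of $s_i$, and the encoder can absorb only $m$ of them. The rest must be absorbed by the activations. If a unit does not see $s_i$, the effect of perturbing its activation obeys a differential equation along curves on which $s_i$ varies. Finitely many such effects cannot add up to an arbitrary function of $s_i$.

The next theorem, proved in Supplementary Material B, shows that the Assumption of Complexity is generic. It also shows that neither this assumption nor the condition $k>m$ can be dropped.

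**Theorem 2.**

1. *Let $q_i(s,\mathbf u)=q^0(s,\mathbf u)+\sum_{j=1}^{L}\lambda_j(\mathbf u)T_j(s)-\log Z(\mathbf u)$, where $q^0$ and the $T_j$ are analytic in $s$, and the $T_j$ are linearly independent modulo constants. The Assumption of Complexity holds for Lebesgue-almost all admissible values of the $\lambda_j(\mathbf u_l)$.*
2. *Let $\mathbf u$ take countably many values, and let $q_i(s,\mathbf u)=-s^2/2+\sum_{j\ge1}\lambda_j(\mathbf u)\cos(js)-\log Z(\mathbf u)$, with independent $\lambda_j(\mathbf u)$ uniform on $[-e^{-j^2},e^{-j^2}]$. Almost surely, the assumption holds simultaneously for all $k$, all $S$ and all distinct $\mathbf u_0,\dots,\mathbf u_k$.*
3. *Let $\mathbf u$ take between $2$ and $m+1$ values. Suppose that, for two of the sources, every $t_{i,\mathbf u}$ with $\mathbf u\ne\mathbf u_0$ is nonconstant on every interval. Then there is an optimal network with linear heads in which no $h_j$ is locally a function of a single source.*
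4. *Suppose all $t_{i,\mathbf u}$ are built from $s_i$ and constants by sums, products, exponentials, and logarithms of positive functions. Then there is an optimal analytic network, with $m=n$ and scalar units, in which no unit recovers any source at any point.*

Thus $m+2$ is the exact number of values of $\mathbf u$ required. Part 4 covers Gaussian, Student and Gaussian-mixture sources. It shows that a density with a short formula can be hidden by a head large enough to evaluate that formula on masked inputs.

Smoothness cannot be weakened to continuity either. By Kolmogorov's superposition theorem (Lorentz, 1966, Ch. 11), every continuous function on a closed cube equals $\sum_{j=1}^{2n+1}\psi_j(h_j)$ with continuous $\psi_j$, for fixed continuous $h_j$ that increase strictly in every coordinate. Our proof is local, however, so it applies to ReLU and max-out encoders away from their kinks.

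### 4.3 Theory for approximate optima

Training on a finite sample gives only a nearly optimal network. Write $\nabla_{-i}$ for the gradient in the sources other than $s_i$. The following is proved in Supplementary Material C.

**Theorem 3.** *Assume:*

1. *Assumptions 1 and 2 of Theorem 1 hold, the units are scalar, and $\mathbf u$ takes finitely many values, each with positive probability.*
2. *The sets $\Omega\subset\operatorname{int}\Omega'$ are closed cubes in $\mathcal S$, and $P[\mathbf t]$ has no zero on $\Omega$.*
3. *The weights are bounded by $B$. So are the derivatives of orders $1,\dots,L+1$ of $\mathbf h\circ\mathbf f$ on $\Omega'$, and of the activations at the corresponding inputs.*

*If the excess logistic risk is at most $\varepsilon\in(0,\varepsilon_0]$, then at every $\mathbf s\in\Omega$ outside a set of volume at most $C\varepsilon^c$, the input $z$ of some unit satisfies*

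$$\|\nabla_{-i}z(\mathbf s)\|<\varepsilon^c\,\|\nabla z(\mathbf s)\|.$$

*The exponent $c>0$ depends only on $k$ and $S$. The constants $C,\varepsilon_0>0$ depend also on $B$, the cubes and the model.*

The inequality is strict and scale invariant, so a unit cannot satisfy it merely by being inactive.

### 4.4 Theory for conditionally exponential case

Theorem 1 does not bound $L$. For exponential families we can give explicit conditions.

Let the *order* $\kappa_i\in\{0,1,\dots,\infty\}$ of $s_i$ be the dimension of the span of the $t_{i,\mathbf u}$ modulo constants. When finite, it is the least number of sufficient statistics in the conditionally exponential form of Hyvärinen et al. (2019).

**Theorem 4.** *Let $q_i(s,\mathbf u)=q^0(s)+\sum_{j=1}^{\kappa}\lambda_j(\mathbf u)T_j(s)-\log Z(\mathbf u)$, with analytic $T_j$ that are linearly independent modulo constants. For almost all admissible $\lambda_j(\mathbf u_0),\dots,\lambda_j(\mathbf u_k)$, the conclusions of Theorem 1 hold for every optimal network with $m<k$ whose heads have $R$ scalar units and $W$ weights, provided*

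$$\kappa>W+\tfrac12(R+k)(R+k+1).$$

For fixed $k$, hiding such a source therefore takes at least a constant times $\sqrt\kappa$ units as $\kappa$ grows.

For *additive* heads, $\rho_{\mathbf u}=\sum_{j=1}^m\psi_j(h_j,\mathbf u)$, no genericity is needed. Call the sources *separately modulated* if all have order at least one and each $t_{i,\mathbf u}(s_i)$ is a linear combination of constants and right-hand sides of (3). The full-rank condition in Theorem 3 of Hyvärinen et al. (2019) gives the latter property.

**Theorem 5.** *Assume (2), with densities analytic in $\mathbf s$, and take an optimal network with additive heads. At every point of a dense open set, some $h_j$ recovers $s_i$, provided one of the following holds:*

1. $\kappa_i>\frac12m(m+1)$.
2. *The sources are separately modulated and $\kappa_i>\frac12(m-n+1)(m-n+2)$.*

*For every $m\ge n\ge2$, both statements become false if equality is allowed.*

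Theorems 4 and 5 are proved in Supplementary Material D and E.

For $m=n$, the second condition reads $\kappa_i\ge2$, which is the dividing line found by Hyvärinen et al. (2019). It is the first of the thresholds $2,4,7,11,\dots$ for $0,1,2,3,\dots$ spare features. A source of infinite order, such as a Student variable with continuously modulated scale, is recovered at every width.

## 5 DIFFERENT ARCHITECTURES AND MODELS

### 5.1 GCL with an unknown number of sources

In an additive head, the inputs of the units are the $h_j$, so the sources appear among the encoder outputs. If every source meets one of the conditions above, $n$ is the smallest width at which the optimum is attained.

For analytic networks and sources of order greater than $m(m+1)$, a single trained network also shows which features are sources. Near a generic point, group the features that are functions of one another, and add their $\psi_j$. The sources are exactly the groups whose sum has order greater than $\frac12m(m+1)$ (Supplementary Material E).

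### 5.2 Heads that mix the two inputs

Audio-visual methods concatenate features of $\mathbf x$ and $\mathbf u$ and apply further layers. For fixed $\mathbf u$, its features only shift the biases of those layers. Theorem 1 therefore covers this design, including versions with trainable activations. When $\mathbf u$ is continuous, as with audio or the history of a time series, $k$ can exceed any finite $m$.

### 5.3 Class labels

The differences between the logits of an optimal softmax classifier satisfy (3) up to constants. Theorem 1 thus applies to supervised learning with $K$ classes whenever the network has a layer of width at most $K-2$.

### 5.4 Dependent and overcomplete components

The proof of Theorem 1 uses only that

$$\log p(\mathbf s\mid\mathbf u)=q_i(s_i,\mathbf u)+q_{-i}(\mathbf s_{-i},\mathbf u)+\mu(\mathbf s).$$

The remaining sources may therefore depend on one another arbitrarily.

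We may also add $N$ terms $\tilde q_j(g_j(\mathbf s),\mathbf u)$, where no $g_j$ is locally a function of $s_i$ alone. Move these terms to the left of (3), and treat the $g_j$ as encoder outputs and the $\tilde q_j$ as units. These units never see $s_i$. So Theorem 1 holds with $m+N$ in place of $m$ and a correspondingly larger $S$.

## 6 CONCLUSION

Source recovery by contrastive learning does not require an architecture that mirrors the model. For generic densities, a bottleneck of width $m$ and $m+2$ values of the auxiliary variable force each source into a unit of every optimal finite network.

Several limits remain. The scalar transformation is invertible locally, and need not be so globally. In a non-analytic network, the recovering unit may vary between regions. The constants of Theorem 3 are not explicit, and we do not analyse whether gradient descent reaches a small excess risk.

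## References

- Abedsoltan, A., Boix-Adsera, E., Kalogiannis, F., and Belkin, M. (2026). Revenge of monosemanticity: neuron specialization as a new form of feature learning in MLPs. arXiv:2608.24007.
- Arandjelović, R. and Zisserman, A. (2017). Look, listen and learn. *ICCV*.
- Ax, J. (1971). On Schanuel's conjectures. *Ann. of Math.* 93.
- Bol, G. (1932). On $n$-webs of curves in a plane. *Bull. Amer. Math. Soc.* 38.
- Chern, S.-S. and Griffiths, P. (1978). Abel's theorem and webs. *Jahresber. Deutsch. Math.-Verein.* 80.
- Coutinho, S. C. (1995). *A Primer of Algebraic D-Modules*. Cambridge University Press.
- Elhage, N. et al. (2022). Toy models of superposition. arXiv:2209.10652.
- Gutheil, J., Hitzginger, S., and Legenstein, R. (2026). Winner-take-all bottlenecks enforce disentangled symbolic representations in multi-task learning. arXiv:2605.22472.
- Gyotoku, Y. (2026). The independence-preserving property and planar web geometry. arXiv:2607.20646.
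- Hyvärinen, A. and Morioka, H. (2016). Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NIPS*.
- Hyvärinen, A. and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Hyvärinen, A., Sasaki, H., and Turner, R. E. (2019). Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*.
- Ishai, Y., Sahai, A., and Wagner, D. (2003). Private circuits: securing hardware against probing attacks. *CRYPTO*.
- Khemakhem, I., Kingma, D., Monti, R., and Hyvärinen, A. (2020a). Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*.
- Khemakhem, I., Monti, R., Kingma, D., and Hyvärinen, A. (2020b). ICE-BeeM: identifiable conditional energy-based deep models based on nonlinear ICA. *NeurIPS*.
- Lorentz, G. G. (1966). *Approximation of Functions*. Holt, Rinehart and Winston.
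- Lyu, Q. and Fu, X. (2022). On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*.
- Ostrowski, A. (1920). Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Math. Z.* 8.
- Pirio, L. (2006). Abelian functional equations, planar web geometry and polylogarithms. *Selecta Math.* 11.
- Roeder, G., Metz, L., and Kingma, D. (2021). On linear identifiability of learned representations. *ICML*.
- Sasaki, H. and Takenouchi, T. (2022). Representation learning for maximization of MI, nonlinear ICA and nonlinear subspaces with robust density ratio estimation. *JMLR* 23.
- Sorrenson, P., Rother, C., and Köthe, U. (2020). Disentanglement by nonlinear ICA with general incompressible-flow networks (GIN). *ICLR*.
- Yi, S., Lu, Y., Squires, C., and Ravikumar, P. (2026). Concept modulation models: a unified framework for identifiability and extrapolation. arXiv:2606.18509.

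---

# Supplementary Material

Throughout, we take $i=1$ and write $t_l=t_{1,\mathbf u_l}$.

## A Proof of Theorem 1

### A.1 An elimination lemma

Let $\mathbb F$ be a field of characteristic zero, let $\mathcal O=\mathbb F[[s_1,\dots,s_n]]$, and let $\mathbb K$ be its fraction field. Let $D=\mathbb K[\partial_1,\dots,\partial_n]$ be the ring of linear differential operators, and let $D_l$ consist of those of order at most $l$. Their principal symbols form the commutative ring $\mathbb K[\xi_1,\dots,\xi_n]$.

Call a vector field *transversal* if it has the form $\partial_1+\sum_{a\ge2}c_a\partial_a$ with $c_a\in\mathcal O$.

**Lemma 1.** *Let $X_1,\dots,X_J$ be transversal, and let $v_1,\dots,v_J\in\mathbb K$. There is an operator $\Theta\in D$, of some order $d$, such that:*

1. *$\Theta(v_j\varphi)=0$ whenever $X_j\varphi=0$.*
2. *The kernel of $\Theta$ on $\mathbb F[[s_1]]$ has dimension at most $d$.*

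*If $n=2$, one can take $d\le J(J+1)/2$.*

*Proof.* Discard the zero $v_j$. If none remain, take $\Theta=1$. Otherwise put $Y_j=X_j-(X_jv_j)/v_j$, so that $Y_j(v_j\varphi)=v_jX_j\varphi$.

It suffices to find $\Theta\in I=\bigcap_jDY_j$, of order $d$, in which $\partial_1^d$ has a nonzero coefficient. Property 1 is then immediate. On $\mathbb F[[s_1]]$, such a $\Theta$ acts as an ordinary differential operator of order $d$. Property 2 follows because linearly independent power series have a nonzero Wronskian.

Let $M=\bigoplus_jD/DY_j$, let $M_l$ be the image of $D_l^J$, and let $e=(1,\dots,1)\in M_0$. The annihilator of $e$ is $I$.

The graded module of $M$ is finitely generated over the Noetherian ring $\mathbb K[\xi]$. Hence so is the graded submodule defined by the filtration $De\cap M_l$. Lift finitely many homogeneous generators of it to elements $A_be$, and let $c$ be the largest order of the $A_b$. Induction on $l$ gives

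$$De\cap M_l\subset D_{l+c}\,e.\tag{4}$$

Put $Q=Y_1\cdots Y_J$. Principal symbols commute, so $QD_l\subset DY_j+D_{l+J-1}$ for every $j$. Hence $QM_l\subset M_{l+J-1}$, and $Q^{c+1}e\in M_{(c+1)(J-1)}$. By (4), $Q^{c+1}e=Q'e$ for some $Q'$ of order less than $d=(c+1)J$. The operator $\Theta=Q^{c+1}-Q'$ lies in $I$, and its coefficient of $\partial_1^d$ is one.

Now let $n=2$. Discard any $Y_j$ whose removal leaves $I$ unchanged, until none is left to discard. Each class in $D/DY_j$ has a unique representative in $\mathbb K[\partial_2]$, and passing to it does not increase the order. Therefore

$$\dim_{\mathbb K}D_le\le J(l+1).\tag{5}$$

For each $j$, some element of $De$ is nonzero in slot $j$ only. Applying powers of $\partial_2$ to these elements gives $\dim D_le\ge Jl-O(1)$.

Let $\operatorname{gr}I$ be the ideal of symbols of $I$, and put

$$H(l)=\dim(D_le/D_{l-1}e)=l+1-\dim(\operatorname{gr}I)_l.$$

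Let $g$ be the greatest common divisor of $\operatorname{gr}I$. Binary forms with no common factor generate all forms of large degree. So $H(l)=\deg g$ for large $l$, and the growth estimates give $\deg g=J$. Since $g$ divides every symbol, $H(l)\ge\min(l+1,J)$ for all $l$.

Summing over $l$ and using (5), this inequality is strict for at most $J(J-1)/2$ values of $l$. Hence $H(d')=J$ for some $d'$ with $J\le d'\le J(J+1)/2$. In that degree, $\operatorname{gr}I$ contains every multiple of $g$, including $g\,\xi_1^{d'-J}$. Finally, $g(1,0)\ne0$, because $g$ divides the symbol of the operator constructed above. An element of $I$ with symbol $g\,\xi_1^{d'-J}$ is therefore as required. ∎

### A.2 Linearizing a formal network

A *formal network* over $\mathbb F$ is a finite sequence of *modules* $y_\nu=\sigma_\nu(z_\nu)$. Each $\sigma_\nu$ is a formal power series without constant term. Each entry of $z_\nu$ is an $\mathbb F$-linear combination of $s_1,\dots,s_n$ and earlier $y_\mu$. The outputs $o_1,\dots,o_k$ are linear combinations of the $y_\nu$. We call the coefficients of all these combinations weights.

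A module is *blind* if $X_\nu z_\nu=0$ for some transversal $X_\nu$. A derivation $\delta:\mathbb F\to\mathbb F$ acts on power series coefficient by coefficient.

**Lemma 2.** *Suppose that $o_l=t_l(s_1)$ for $l=1,\dots,k$, and that fewer than $k$ modules fail to be blind. Then, for some $l$, the $\mathbb F$-vector space*

$$V_l=\{\delta t_l:\ \delta\text{ is a derivation of }\mathbb F,\ \delta t_{l'}=0\text{ for all }l'\ne l\}$$

*is finite-dimensional. If $n=2$, there are $J$ blind modules, and the weights lie in a subfield $\mathbb Q(a_1,\dots,a_W)$, then $\dim V_l\le W+J(J+1)/2$.*

*Proof.* There are finitely many weights, so they always lie in some subfield $\mathbb Q(a_1,\dots,a_W)$. We have $\delta s_a=0$ and

$$\delta(\sigma(z))=(\delta\sigma)(z)+\nabla\sigma(z)\cdot\delta z.$$

Induction through the network gives

$$\delta t_l=\sum_\nu w_{l\nu}\,(\delta\sigma_\nu)(z_\nu)+\sum_{b=1}^W w'_{lb}\,\delta a_b,$$

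where $w_{l\nu},w'_{lb}\in\mathcal O$ do not depend on $\delta$.

Fewer than $k$ modules are not blind. So there is a nonzero $\zeta\in\mathbb K^k$ with $\sum_l\zeta_lw_{l\nu}=0$ for all those modules. Choose $l$ with $\zeta_l\neq0$, and scale so that $\zeta_l=1$. Every derivation in the definition of $V_l$ then satisfies

$$\delta t_l=\sum_{\nu\text{ blind}}v_\nu\,(\delta\sigma_\nu)(z_\nu)+\sum_{b=1}^W v'_b\,\delta a_b,$$

with fixed $v_\nu,v'_b\in\mathbb K$.

By the chain rule, $X_\nu$ annihilates $(\delta\sigma_\nu)(z_\nu)$. The operator $\Theta$ of Lemma 1 therefore maps $V_l$ into the $\mathbb F$-span of $\Theta v'_1,\dots,\Theta v'_W$. Its kernel on $V_l$ has dimension at most $d$. Hence $\dim V_l\le W+d$. ∎

In particular, under the hypotheses of Lemma 2, **the coefficients of $t_1,\dots,t_k$ in positive degrees are algebraically dependent over $\mathbb Q$.** Indeed, in characteristic zero a derivation can be prescribed arbitrarily on an algebraically independent set. Independence would give $V_l=s_1\mathbb F[[s_1]]$ for every $l$.

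### A.3 A universal identity

Fix $n$, $k$, the number of modules and their numbers of inputs. Fix also a set $A$ of fewer than $k$ modules. Let $\Lambda$ be the polynomial ring over $\mathbb Q$ whose indeterminates are:

- all weights;
- the coefficients of the $\sigma_\nu$ and the $t_l$ in positive degrees;
- the coefficients of transversal fields $X_\nu$, for $\nu\notin A$.

Let $\mathcal I\subset\Lambda$ be generated by the coefficients of the series

$$o_l-t_l(s_1)\quad(1\le l\le k),\qquad X_\nu z_\nu\quad(\nu\notin A).\tag{6}$$

We claim that $\mathcal I$ contains a nonzero polynomial in the coefficients of the $t_l$ alone. Otherwise $\mathcal I$ is disjoint from the multiplicative set of all such polynomials. It is then contained in a prime ideal $\mathfrak p$ that is also disjoint from this set. Over the fraction field of $\Lambda/\mathfrak p$, we obtain a network that satisfies the hypotheses of Lemma 2, although the coefficients of its $t_l$ are algebraically independent. This is a contradiction.

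There is therefore a finite identity

$$P_A[\mathbf t]=\sum_\alpha C_\alpha E_\alpha,\qquad P_A\ne0,\tag{7}$$

where $C_\alpha\in\Lambda$ and each $E_\alpha$ is a coefficient of a series in (6).

Apply this with $2S+k$ modules, each having $S$ inputs. Smaller networks are included by padding with zeros. Let $P$ be the product of the $P_A$ over all $A$ and all $n\le S$. Choose $L$ larger than the degree of every power-series coefficient occurring in these finitely many identities.

### A.4 Completion of the proof

Write (3) as a network with outputs $t_l(s_1)$ and three kinds of modules:

- the $m$ functions $h_j\circ\mathbf f$, with input $\mathbf s$;
- the units of the heads;
- the $k$ functions $\sum_{a\ge2}t_{a,\mathbf u_l}(s_a)$, with input $(s_2,\dots,s_n)$, which are subtracted from the outputs.

Taking Taylor series at a point and removing constant terms gives a formal network over $\mathbb R$. Modules of the third kind are blind, with $X=\partial_1$.

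Consider the points where $P[\mathbf t]\ne0$ and where, for every unit, the ranks of $dz$ and $(dz,ds_1)$ are locally constant. They form a dense open set.

Fix such a point. If the two ranks agree, the unit sees $s_1$, by the constant rank theorem. Otherwise the smooth bundle $\ker dz$ has a local section $X$ with $Xs_1=1$, so the unit is blind.

Suppose fewer than $k-m$ units see $s_1$. Let $A$ consist of these units and the encoder modules, so that $|A|<k$. All series in (6) vanish, and (7) gives $P_A[\mathbf t]=0$. This contradicts $P[\mathbf t]\ne0$.

In the analytic scalar case, a recovering unit has $\nabla_{-1}z=0$ on an open set, and hence on all of $\mathcal S$. Since $\mathcal S$ is a product of intervals, $z$ is a function of $s_1$ alone. ∎

## B Proof of Theorem 2

*Part 1.* Choose a point where the Wronskian of $T_1',\dots,T_L'$ is nonzero. The affine map from the parameters to the derivatives $(t_l^{(b)})_{1\le l\le k,\,1\le b\le L}$ at that point is onto. So the value of $P[\mathbf t]$ there is a nonzero polynomial in the parameters, and it is nonzero almost everywhere. For such parameters, the analytic function $P[\mathbf t]$ has only isolated zeros.

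*Part 2.* The series is bounded on $\mathbb R$ and defines an entire function. Condition on the coefficients with $j>L$ and apply Part 1. There are only countably many choices of $k$, $S$ and $\mathbf u_0,\dots,\mathbf u_k$.

*Part 3.* Let the encoder list the right-hand sides of (3) for $\mathbf u\ne\mathbf u_0$, repeating one if necessary. Let $\rho_{\mathbf u}$ select the corresponding entry, and set $\rho_{\mathbf u_0}=0$ and $a=r^*(\cdot,\mathbf u_0)$. This network is optimal, and each $h_j$ depends on at least two sources on every open set.

*Part 4.* We use masking, in the spirit of Ishai et al. (2003). Take $\mathbf h\circ\mathbf f$ to be an invertible linear map with no zero entries. Allow only units whose input is analytic, with neither $\partial_1z$ nor $\partial_2z$ identically zero. Such a unit recovers no source at any point.

Let $\mathcal C$ be the vector space of outputs of heads built from these units. It contains the constants and every $s_a$. For $F\in\mathcal C$ and $\mu=c(s_1+s_2)$,

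$$F^2=\tfrac12(F+\mu)^2+\tfrac12(F-\mu)^2-\mu^2,\qquad e^F=e^{F+\mu}e^{-\mu},\qquad \log F=\log(Fe^\mu)-\mu,$$

where the last identity assumes $F>0$. For all but finitely many $c$, the inputs $\pm\mu$, $F\pm\mu$ and $Fe^\mu$ are allowed.

The first identity shows that $\mathcal C$ is closed under squares, and hence under products. The other two then give closure under exponentials and logarithms. So $\mathcal C$ contains every right-hand side of (3). Set $a=r^*(\cdot,\mathbf u_0)$ as before. ∎

## C Proof of Theorem 3

Constants $C$ may change from line to line.

**From risk to derivatives.** Let $\Delta_l$ be the difference between the two sides of (3) at $\mathbf u_l$. The excess risk is an average of Bernoulli Kullback–Leibler divergences. On $\Omega'$, the densities are bounded below and $r^*$ is bounded. Pinsker's inequality therefore gives

$$\int_{\Omega'}\min(1,\Delta_l^2)\le C\varepsilon.$$

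The derivatives of $\Delta_l$ of orders $1,\dots,L+1$ are bounded. In particular $\Delta_l$ is Lipschitz, so $\sup_{\Omega'}|\Delta_l|\le C\varepsilon^{1/(n+2)}$ for small $\varepsilon$. Interpolation between $C^0$ and $C^{L+1}$ gives

$$\Delta:=\max_l\|\Delta_l\|_{C^L(\Omega)}\le C\varepsilon^{1/((n+2)(L+1))}.\tag{8}$$

**Nearly inactive units.** Let $F$ be bounded in $C^2(\Omega')$. Let $\chi\ge0$ be a smooth cutoff supported in $\Omega'$ and equal to one on $\Omega$. For $\tau>0$, put $\Phi_\tau(y)=\int_0^y(w^2+\tau)^{-1/4}dw$, so that $|\Phi_\tau(y)|\le2|y|^{1/2}$. Integration by parts gives

$$\int\chi\,\|\nabla F\|^2(F^2+\tau)^{-1/4}=-\int\Phi_\tau(F)\operatorname{div}(\chi\nabla F)\le C.$$

Let $\tau\to0$ and apply Markov's inequality. For $0<\eta<1$, we get $\|\nabla F\|\le\eta^{-1/2}|F|^{1/4}$ on $\Omega$, outside a set of volume at most $C\eta$.

Apply this to the derivatives of orders $1,\dots,L-1$ of every unit input, and iterate. With $\gamma=4^{-L}$, all units satisfy

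$$|\partial^\alpha z|\le C\eta^{-1}\min(1,\|\nabla z\|)^\gamma,\qquad 1\le|\alpha|\le L,\tag{9}$$

outside a set of volume at most $C\eta$.

**Applying the identity.** Fix a point where (9) holds. Suppose every unit satisfies $\|\nabla_{-1}z\|\ge\eta\|\nabla z\|$ there. Order the $R$ units so that $g_j=\min(1,\|\nabla z_j\|)$ is nonincreasing, and set $g_0=1$ and $g_{R+1}=0$.

Let $0\le j\le R$ with $g_j>0$. We evaluate (7) with $A$ equal to the set of encoder modules, and choose the fields as follows.

- For each of the first $j$ units, pick $a\ge2$ maximizing $|\partial_az|$, and put $X=\partial_1-(\partial_1z/\partial_az)\partial_a$. Then $Xz=0$ near the point, and the relevant coefficients of $X$ are at most $C(\eta g_j)^{-L}$.
- For every other module outside $A$, put $X=\partial_1$. For the remaining units, (9) bounds the relevant coefficients of $Xz$.

Since $|P_A[\mathbf t]|$ is bounded below on $\Omega$, we obtain

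$$1\le C(\eta g_j)^{-N}\left(\Delta+\eta^{-1}g_{j+1}^\gamma\right),\tag{10}$$

where $N\ge1$ depends only on $k$ and $S$.

Define $b_0=0$ and $b_{j+1}=(N(1+b_j)+2)/\gamma$. Take $\eta\le1/(2C)$. If $g_j\ge\eta^{b_j}$, then (10) implies

$$\Delta\ge\eta^{b_{j+1}}\qquad\text{or}\qquad g_{j+1}\ge\eta^{b_{j+1}}.$$

As $g_0=1$ and $g_{R+1}=0$, the first alternative must occur for some $j$. Hence $\Delta\ge\eta^{b_{S+1}}$.

Now set $\eta=\varepsilon^c$ with $c=[2b_{S+1}(S+2)(L+1)]^{-1}$. For small $\varepsilon$, this contradicts (8). So at every point where (9) holds, some unit satisfies the claimed inequality. ∎

## D Proof of Theorem 4

Let $\mathbb F_0\subset\mathbb R$ be the countable field generated by the Taylor coefficients of the $T_j$ at rational points. For almost all parameters, the $k\kappa$ numbers $\lambda_j(\mathbf u_l)-\lambda_j(\mathbf u_0)$ are algebraically independent over $\mathbb F_0$. Fix such parameters.

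The set where at least $k-m$ units recover $s_1$ is open. Suppose it is not dense. Outside it, choose a point where $s_1$ is rational and the ranks in A.4 are locally constant. Each non-recovering unit then has either a locally constant input or $\nabla_{-1}z\ne0$.

Choose a direction $v$ with $v_1=0$ such that $\partial_vz\ne0$ for all units of the second type. Restrict the network of A.4 to the plane through the point spanned by the first coordinate axis and $v$. This gives a formal network in two variables in which every non-recovering unit is blind.

Apply the proof of Lemma 2, eliminating the encoder modules and the recovering units by $\zeta$. There are fewer than $k$ of these, and at most $R+k$ blind modules remain. So, for some $l$,

$$\dim V_l\le W+\tfrac12(R+k)(R+k+1).$$

On the other hand, derivations of $\mathbb R$ that vanish on $\mathbb F_0$ can take arbitrary values on the parameter differences. Hence $V_l$ contains the centred Taylor series of every $T_j$. These are linearly independent by analyticity, so $\dim V_l\ge\kappa$, a contradiction. The global conclusion for analytic networks follows as in A.4. ∎

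## E Proof of Theorem 5

The following lemma is a variant of the classical rank bound for webs.

**Lemma 3.** *Let $z_1,\dots,z_d$ be real power series without constant terms. Suppose their linear parts $\ell_j$ are nonzero, pairwise nonproportional, and span a space of dimension $n$. Then the relations $\sum_j\varphi_j(z_j)=0$, with $\varphi_j(0)=0$, form a space of dimension at most $(d-n)(d-n+1)/2$.*

*Proof.* Filter the relations by the lowest degree $b\ge1$ that occurs in any $\varphi_j$. The coefficients in that degree give a linear relation among the $\ell_j^b$. So the dimension is at most $\sum_{b\ge1}(d-H_b)$, where $H_b$ is the rank of the $\ell_j^b$.

Rescale the $\ell_j$ to be distinct points of an affine hyperplane not containing the origin. Then $H_b$ is the dimension of the space of polynomials of degree at most $b$ restricted to these points. If $H_{b+1}=H_b$, this space is closed under multiplication by every coordinate, and so $H_b=d$. Since $H_1=n$, we get $H_b\ge\min(d,n+b-1)$. Summing gives the bound. ∎

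**Recovery.** Suppose no $h_j$ recovers $s_1$ anywhere in some open set. Shrink the set so that every $h_j$ is constant or has a nonzero differential. Shrink it further so that each pair of differentials among the $h_j$ and $s_a$ is everywhere dependent or everywhere independent. Discard constants, and group the functions with dependent differentials. The group of $s_1$ contains no $h_j$.

Equation (3) gives, for each $\mathbf u$, a relation among at most $n+m$ groups. Its component on $s_1$ is $t_{1,\mathbf u}$. By analyticity, the centred Taylor series of these components span a space of dimension $\kappa_1$. Lemma 3 gives $\kappa_1\le m(m+1)/2$. This proves Part 1.

Under separate modulation, each $t_{a,\mathbf u}(s_a)$ is a sum of functions of the $h_j$. Hence $d\mathbf h$ has rank $n$ on a dense open set, and the relations for $t_{1,\mathbf u}$ involve at most $m+1$ groups. Lemma 3 gives $\kappa_1\le(m-n+1)(m-n+2)/2$. This proves Part 2.

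**The criterion of Section 5.1.** Apply Lemma 3 to (3) with the same grouping at a generic point, and put $b=m(m+1)/2$. The summed head of a group containing no source has order at most $b$. The summed head of the group of $s_a$ differs from $t_{a,\mathbf u}$ by a family of order at most $b$. Its own order is therefore at least $\kappa_a-b>b$.

**Sharpness.** We use an explicit case of Abel's theorem. Let $\pi$ be a polynomial of degree $d\ge3$ with $d$ distinct real roots. For small $(\alpha,\beta)$, let $w_1,\dots,w_d$ be the roots of $G(w)=\pi(w)-\alpha w-\beta$. Their differentials

$$dw_j=\frac{w_j\,d\alpha+d\beta}{G'(w_j)}$$

are pairwise independent. We may therefore take $(s_1,s_2)=(w_1,w_2)$ as coordinates on a small rectangle. No other root is locally a function of one source.

For integers $a,b\ge0$ with $a+b\le d-3$, let $T_{ab}'(w)=w^a\pi(w)^b$. These $(d-1)(d-2)/2$ polynomials have distinct degrees, so they are linearly independent. Lagrange interpolation gives $\sum_jp(w_j)/G'(w_j)=0$ for every polynomial $p$ of degree at most $d-2$. Consequently

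$$d\sum_jT_{ab}(w_j)=\sum_j\frac{w_j^a(\alpha w_j+\beta)^b\,(w_j\,d\alpha+d\beta)}{G'(w_j)}=0,$$

and so

$$T_{ab}(s_1)+T_{ab}(s_2)=\text{const}-\sum_{j\ge3}T_{ab}(w_j).\tag{11}$$

For Part 1, take $d=m+2$. Give $s_1$ and $s_2$ the statistics $T_{ab}$ with common natural parameters of full affine span, and leave the other sources unmodulated. By (11), the $m$ features $w_3,\dots,w_d$ admit optimal additive heads. None of them recovers $s_1$, whose order is $m(m+1)/2$.

For Part 2, take $d=m-n+3$. Give $s_1$ the statistics $T_{ab}$, give each other source one polynomial statistic, and vary all natural parameters independently. By (11), the $m$ features $w_3,\dots,w_d,s_2,\dots,s_n$ admit optimal additive heads. None of them recovers $s_1$, whose order is $(m-n+1)(m-n+2)/2$. ∎
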